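# A Tight Trade-off Between Secure Agents and Consensus Rounds in Distributed Resilient State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many agents must be protected against sensor attacks for a consensus-based state estimator to be stable. We study the estimator of Shinohara, Johansson, and Sandberg, in which only secure agents use their measurements and all agents perform $L$ averaging rounds per sample. For a plant with growth rate $a>1$, the answer is governed by $T=\sum_j (a-1)\mu_j/(a-\mu_j)$, where the $\mu_j$ are the moduli of the eigenvalues of the $L$-round averaging matrix. We first prove that at least $T/(2a(a+2))$ secure agents must observe the mode of rate $a$. This bound assumes a walk-regular graph, nonnegative averaging weights, even $L$, and a plant matrix and constant gains that are symmetric positive semidefinite. We then show that, on every connected graph and for every plant of spectral radius at most $a$, $O(a^2T)$ secure agents with full-state sensors suffice and can be selected in polynomial time. For $1<a\le2$, the two bounds agree up to an absolute constant. Finally, for such semidefinite plants and gains, full-state sensors, and even $L$, a line of $N$ agents needs $\Theta(1+N\sqrt{(a-1)/L})$ secure agents. The previously known conditions for this estimator apply on the line only when $L=\Omega(N^2)$.

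**Index Terms**—Resilient control systems, distributed state estimation, sensor attacks, fundamental limitations, spectral sparsification.

## I. Introduction

An operator who defends a multi-agent system against false sensor data spends two resources: protection for selected agents, and communication that carries their trusted data to the others. Shinohara, Johansson, and Sandberg [1] proposed a design that uses both. They select secure agents under a budget and prove that undetectable attacks are excluded exactly when these agents observe the plant. In their estimator, the remaining agents discard their measurements, and every agent averages its estimate with its neighbors $L$ times per sample.

Estimators with several averaging rounds per sample have been studied extensively; see the survey [2] and the comparison in [3]. For example, [4] and [5] give sufficient conditions on the number of rounds, with and without attacks. For one round per sample, [6] studies the largest plant norm that a given network can track. One round can suffice for stability if the architecture is changed, through state augmentation [7] or mode-dependent weights [8]. The related problem of pinning a network to a reference is usually analyzed through the grounded Laplacian [9].

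### A. Motivation and Contribution

The secure agents in [1] are chosen for observability, and $L$ is then taken large enough for the whole network to mix. This leaves open whether additional protection can replace communication, and at what rate. The contributions of this paper are as follows:

- We give one norm condition for stability. It is implied by the three conditions of [1], and it is exact when $A=aI$ and $L$ is even.
- We prove lower bounds on the number of secure agents for constant gains and even $L$. The main one is $T/(2a(a+2))$. It holds for walk-regular graphs, nonnegative weights, and semidefinite plants and gains. Weaker bounds hold under weaker assumptions.
- We construct a placement of $O(a^2T)$ agents with full-state sensors on any connected graph. When $\|A\|\le a$, its average error bound does not depend on the network size. For arbitrary sensors, we give a bicriteria approximation of the smallest placement that meets the norm condition.
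- We evaluate the trade-off on lines, tori, and Ramanujan graphs, and quantify the possible improvement over [1].

To our knowledge, matching bounds of this kind were not known. Several tools come from elsewhere. The placement uses the extension by Cohen, Nelson, and Woodruff [11] of the sparsification theorem of Batson, Spielman, and Srivastava [10], which was applied to actuator scheduling in [12]. The quantity $T$ resembles the effective dimension in kernel ridge regression [13]. The main lower bound adapts the capacity test functions used for domains with many small holes [14]. The difficulty here is that a secure agent may use a gain far larger than one, so it cannot be treated as a grounded node.

### B. Organization

Section II states the model. Section III gives the stability condition and the lower bounds, and Section IV gives the placement algorithms. Section V treats three families of networks, and Section VI concludes.

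*Notations:* We write $\|\cdot\|$ for the Euclidean and induced norms, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. The vectors $\mathbf 1$ and $\mathbf e_i$ are the all-ones and $i$th unit vectors of $\mathbb R^N$. For symmetric $W$, we let $|W|=(W^2)^{1/2}$. A graph is *walk-regular* if every power of its adjacency matrix has constant diagonal. Every vertex-transitive graph has this property.

## II. Problem Formulation

### A. System Model

The stacked state $x(k)\in\mathbb R^n$ of $N\ge2$ agents obeys

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \|w(k)\|\le\delta_w,$$

where $A$ and $B$ have one diagonal block per agent.

### B. Observation Model with Security Measure

The operator chooses a set $\mathcal S$ of *secure* agents. Agent $i\in\mathcal S$ measures

$$y_i(k)=C_ix(k)+v_i(k)\in\mathbb R^{p_i},\qquad \|v_i(k)\|\le\delta_i^v.$$

All other agents are *normal*. We take the protection costs to be equal, so the budget is $|\mathcal S|$.

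### C. Attacker Model

The attacker may replace the measurements of every normal agent by arbitrary signals. Secure measurements and inter-agent messages are not altered.

### D. Communication Model and Estimator

The agents communicate over a connected undirected graph with Laplacian $\mathcal L$, whose smallest nonzero and largest eigenvalues are $\lambda_2$ and $\lambda_{\max}$. One averaging round applies $W=I-\omega\mathcal L$, where $0<\omega\le2/\lambda_{\max}$. As in [1], the previous input is available to all agents, and we count only the averaging rounds. Agent $i$ computes

$$\bar\xi_i(k)=A\hat\xi_i(k-1)+Bu(k-1),$$

$$\tilde\xi_i(k)=\bar\xi_i(k)+G_i\big(y_i(k)-C_i\bar\xi_i(k)\big),$$

$$\hat\xi_i(k)=\sum_j (W^L)_{ij}\,\tilde\xi_j(k),$$

where $G_i=0$ for normal agents. We call the gains *semidefinite* if $G_i=C_i^\top R_i$ with $R_i\succeq0$. Algorithm 3 of [1] is the case $R_i=I$ on $\mathcal S$.

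Let $H_i=G_iC_i$, let $H$ and $G$ be the block-diagonal matrices formed by the $H_i$ and $G_i$, and let $\bar A=I_N\otimes A$. The stacked errors $\hat\xi_i(k)-x(k)$ satisfy

$$E(k)=(W^L\otimes I_n)\big[(I-H)\big(\bar AE(k-1)-\mathbf 1\otimes w(k-1)\big)+Gv(k)\big].\tag{1}$$

The attack does not enter (1). We call the estimator *stable* if $M=(W^L\otimes I_n)(I-H)\bar A$ has $\rho(M)<1$.

### E. Problem of Interest

The analysis in [1] takes $R_i=I$ and $\omega=2/(\lambda_2+\lambda_{\max})$, and defines

$$\gamma_\perp=\frac{\lambda_{\max}-\lambda_2}{\lambda_{\max}+\lambda_2},\qquad F=\Big(I-\frac1N\sum_{i\in\mathcal S}C_i^\top C_i\Big)A,$$

together with $\theta_0=\max\{1,\max_{i\in\mathcal S}\|I-C_i^\top C_i\|\}$. Theorem 2 of [1] proves bounded errors if

$$\|F\|<1,\qquad \gamma_\perp^L\theta_0\|A\|<1,\qquad \gamma_\perp^L\theta_0^2\|A\|^2<(1-\gamma_\perp^L\theta_0\|A\|)(1-\|F\|).\tag{2}$$

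We address two problems.

1. *For a given graph and a given $L$, how many secure agents does stability require?*
2. *How can a secure set of about this size, and its gains, be computed?*

## III. Stability Condition and Lower Bounds

Let $P=|W|^L$, $Q=P^{1/2}$, and $\bar Q=Q\otimes I_n$. Then $P\mathbf 1=Q\mathbf 1=\mathbf 1$, the eigenvalues $\mu_j$ of $P$ lie in $[0,1]$, and $P=W^L$ for even $L$. For $a>1$, define

$$T=\sum_{j=1}^N\frac{(a-1)\mu_j}{a-\mu_j}=(a-1)\sum_{t\ge1}a^{-t}\operatorname{tr}P^t.\tag{3}$$

Note that $1\le T\le\operatorname{tr}P$. For nonnegative $W$ and even $L$, the ratio $T/N$ is the average return probability of the averaging walk after a geometric number of sampling periods with mean $a/(a-1)$.

### A. A Single Stability Condition

**Theorem 1.** *Let the gains be semidefinite, and set*

$$\varrho=\|\bar Q(I-H)\bar Q\|,\qquad \eta=\|\bar Q(I-H)\bar A\bar Q\|\le\varrho\|A\|.$$

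*If $\eta<1$, then the estimator is stable and*

$$\limsup_{k\to\infty}\frac1N\sum_i\|\hat\xi_i(k)-x(k)\|\le\frac{1}{1-\eta}\left(\varrho\,\delta_w+\Big(\frac{1+\varrho}{N}\sum_{i\in\mathcal S}\|R_i\|(\delta_i^v)^2\Big)^{1/2}\right).$$

*For the gains and the value of $\omega$ used in [1], condition (2) implies $\eta<1$. If $A=aI$ and $L$ is even, then $\rho(M)=\eta=a\varrho$.*

*Proof:* See Appendix A. ∎

The proof shows that (2) amounts to bounding four blocks of one matrix separately. Both $\eta$ and $\varrho$ are nonincreasing in $L$. By [1, Proposition 3], bounded estimation errors also give bounded control errors under stabilizing state-feedback gains.

### B. Lower Bounds for Constant Gains

The lower bounds apply in three settings, each of which assigns a scalar gain $\kappa_i$ to every agent.

**Assumption 1.** For some $a>1$, one of the following holds.

- (i) $A$ is symmetric positive semidefinite, $Aq=aq$ with $\|q\|=1$, and every $H_i$ is symmetric. Set $\kappa_i=q^\top H_iq$.
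- (ii) $A$ is arbitrary with $\rho(A)=a$, and $H_i=\kappa_iI_n$ for all $i$.
- (iii) $A=a\,qz^\top$ with $z^\top q=1$, and the gains are arbitrary. Set $\kappa_i=z^\top H_iq$.

Case (i) includes heterogeneous first-order agents with nonnegative poles, arbitrary sensors, and the gains of [1]. In cases (i) and (ii), semidefinite gains give $\kappa_i\ge0$.

Let $K=\operatorname{diag}(\kappa_i)$, and let $s$ be the number of nonzero $\kappa_i$. Then $s\le|\mathcal S|$. In cases (i) and (iii), only secure agents with $C_iq\ne0$ can contribute to $s$.

**Lemma 1.** *Under Assumption 1, if $L$ is even and the estimator is stable, then*

$$\|Q(I-K)Q\|<1/a.\tag{4}$$

*Proof:* Cyclic permutations of a matrix product preserve its nonzero spectrum. In case (i), $M$ therefore has the spectral radius of the symmetric matrix $(Q\otimes A^{1/2})(I-H)(Q\otimes A^{1/2})$. The compression of this matrix to $\mathbb R^N\otimes q$ is $aQ(I-K)Q$.

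In case (ii), $M=P(I-K)\otimes A$. In case (iii), the factorization $\bar A=a(I\otimes q)(I\otimes z^\top)$ shows that $M$ has the nonzero spectrum of $aP(I-K)$. In both cases, use $\rho(P(I-K))=\|Q(I-K)Q\|$. ∎

**Theorem 2.** *Suppose that Assumption 1 holds, $L$ is even, and the estimator is stable.*

1. *On every graph, $s\ge|\{j:\mu_j\ge1/a\}|$.*
2. *If the graph is walk-regular, or if all $\kappa_i\ge0$, then*
$$s>\frac{a-1}{a+1}\,N\min_iP_{ii}.$$
*On a walk-regular graph, $N\min_iP_{ii}=\operatorname{tr}P\ge T$.*
3. *If the graph is walk-regular, $W$ is entrywise nonnegative, and all $\kappa_i\ge0$, then*
$$s\ge\frac{T}{2a(a+2)}.$$

*Proof:* See Appendix B. ∎

To exclude undetectable attacks, one secure observer of each eigenvector is enough [1, Theorem 1]. Under the assumptions of Part 3, the estimator needs order $T$ observers of the unstable eigenvector.

Parts 2 and 3 can be much stronger than Part 1. On an expander, the consensus mode may be the only unstable mode while $T$ is of order $N$. A few secure agents would then need large gains to move the network average. Each correction would return to its origin through the averaging and destabilize the estimator locally.

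**Remark 1.** The parity assumption cannot simply be dropped. For two agents with $\omega=1$ and $L=1$, both $\mu_j$ equal one. Yet in case (ii), the gains $(\kappa_1,\kappa_2)=(1,0)$ make $M$ nilpotent. However, any guarantee that remains valid when $L$ increases, as (2) does, is subject to Theorem 2 at the next even integer.

### C. Arbitrary Observation Updates

The next result needs neither Assumption 1 nor even $L$. It uses a dimension count of the kind applied to control energy in [15].

**Proposition 1.** *Let $A$ have an eigenvalue of modulus $a>1$, and let the noise be zero. Allow each secure agent to add an arbitrary vector to $\bar\xi_i(k)$ before averaging. For $\theta>1$, let $m=|\{j:a\mu_j\ge\theta\}|$. For every $t\ge1$ with $t|\mathcal S|<m$, there is an initial error with $\|E(0)\|=1$ such that $\|E(t)\|\ge\theta^t/\sqrt2$, whatever vectors are added.*

*Proof:* See Appendix C. ∎

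For fixed $a$ and $\theta=\sqrt a$, the lines and tori of Section V have $m=\Omega(T)$. On these graphs, nonlinear or dynamic updates can use far fewer than $T$ secure agents only at the price of an overshoot exponential in $T/|\mathcal S|$.

## IV. Strategic Implementation of $\mathcal S$

### A. Preliminaries

We use the following result of Cohen, Nelson, and Woodruff.

**Lemma 2** ([11]). *There is an absolute constant $c$ with the following property. Let $U=\sum_i b_ib_i^\top$ for finitely many real vectors $b_i$, and suppose that $\|U\|\le1$ and $\operatorname{tr}U\le\tau$, where $\tau\ge1$. For $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm finds weights $t_i\ge0$, at most $c\tau/\varepsilon^2$ of them nonzero, such that $\|\sum_it_ib_ib_i^\top-U\|\le\varepsilon$.*

### B. Full-State Sensors

Algorithm 1 starts from the small uniform gain $1-a^{-2}$ and concentrates it on few agents. It measures the sparsification error relative to $aI-P$, so the error is smallest on the modes with the least stability margin.

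> **Algorithm 1: Secure agents and gains**
>
> **Input:** $W$, $L$, and $a>1$.
>
> 1. Set $b_i=\sqrt{a-1}\,(aI-P)^{-1/2}Q\mathbf e_i$ for $i=1,\dots,N$.
> 2. Compute the weights $t_i$ of Lemma 2 with $\varepsilon=1/(2(a+1))$.
> 3. Return $\mathcal S=\{i:t_i>0\}$ and $G_i=(1-a^{-2})\,t_iI_n$.

**Theorem 3.** *Let $C_i=I_n$ for all $i$. For every connected graph, every $L\ge1$, and every $a>1$, Algorithm 1 returns*

$$|\mathcal S|\le c_0a^2T\qquad\text{and}\qquad \varrho\le\frac{a+1}{2a^2},$$

*where $c_0=16c$. The estimator is stable for every $A$ with $\rho(A)\le a$. If $\|A\|\le a$, then*

$$\limsup_{k\to\infty}\frac1N\sum_i\|\hat\xi_i(k)-x(k)\|\le\frac{2a}{a-1}\Big(\delta_w+2\max_i\delta_i^v\Big).$$

*Proof:* See Appendix D. ∎

For stability, it is enough that the agents measure the blocks of $x$ whose dynamics are not Schur stable. The errors of the other blocks decay without correction.

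Combining Theorems 2 and 3 gives the main result.

**Corollary 1.** *Let the graph be walk-regular, $W$ entrywise nonnegative, and $L$ even. Let $A$ be symmetric positive semidefinite with $\rho(A)=a\in(1,2]$, and let $C_i=I_n$. The least number $s^\star$ of secure agents for which stabilizing semidefinite gains exist satisfies*

$$\frac{T}{16}\le s^\star\le4c_0T.$$

The constants do not depend on the graph, $n$, $L$, or $a$. In particular, they remain valid as $a\to1$, which is the regime of fast sampling.

### C. Arbitrary Graphs and Sensors

For general $C_i$ and a target $r\in(0,1)$, consider the semidefinite program

$$\sigma=\min_{R_i\succeq0}\ \sum_iP_{ii}\operatorname{tr}(C_i^\top R_iC_i)\qquad\text{s.t.}\quad\|\bar Q(I-H)\bar Q\|\le r,\tag{5}$$

in which every agent may have a nonzero gain. Suppose that (5) is feasible. Let $s_r$ be the least number of secure agents with which semidefinite gains achieve $\varrho\le r$, and let $\bar p=\max_ip_i$.

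**Proposition 2.** *We have $s_r\ge\sigma/(2\bar p)$. Given a solution of (5) and $\varepsilon\in(0,1)$, one can compute in polynomial time a secure set and semidefinite gains with $\varrho\le r+\varepsilon$ and $|\mathcal S|\le4c\,\bar p\,s_r/\varepsilon^2$.*

*Proof:* For any feasible gains, the matrix $X=\bar QH\bar Q$ satisfies $0\preceq X\preceq2I$, and its trace is the objective of (5). If only $s_r$ gains are nonzero, then $X$ has rank at most $\bar ps_r$. Hence $\sigma\le2\bar ps_r$.

Next, write the optimal matrices as $R_i=\sum_jg_{ij}g_{ij}^\top$. Apply Lemma 2 with accuracy $\varepsilon/2$ to the vectors $(Q\mathbf e_i)\otimes(C_i^\top g_{ij})/\sqrt2$. Their outer products sum to $X/2$, and we may take $\tau=\bar ps_r$, since $r<1$ forces $s_r\ge1$. The matrices $R_i'=\sum_jt_{ij}g_{ij}g_{ij}^\top$ change $X$ by at most $\varepsilon$ in norm, and at most $4c\bar ps_r/\varepsilon^2$ of them are nonzero. ∎

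By Theorem 1, this placement stabilizes the estimator whenever $(r+\varepsilon)\|A\|<1$.

## V. Platoons, Lattices, and Expanders

This section uses the plant, sensors, and gains of Corollary 1, an even $L$, and the value of $\omega$ chosen in [1].

We first record two consequences of (2). Its last inequality gives

$$\gamma_\perp^L<\frac1{\theta_0^2a^2+\theta_0a}\le\frac12.\tag{6}$$

Moreover, $q^\top Fq<1$ gives $\sum_{i\in\mathcal S}\|C_iq\|^2>(1-1/a)N$, and therefore

$$\theta_0\ge(1-1/a)\,N/|\mathcal S|-1.\tag{7}$$

Both hold however the sensors are scaled.

### A. Platoon Topology

On a line, $\omega=1/2$ and the eigenvalues of $W$ are $\cos(\pi j/N)$ for $0\le j<N$. Bernoulli's inequality gives $\cos^L x\ge1/a$ whenever $x^2\le2(1-1/a)/L$. Part 1 of Theorem 2 thus yields

$$s>\frac N\pi\sqrt{\frac{2(1-1/a)}{L}}.\tag{8}$$

Conversely, $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, so $\operatorname{tr}P^t\le1+N\sqrt{2/(\pi Lt)}$. We also have $\sum_{t\ge1}a^{-t}t^{-1/2}\le\sqrt{\pi/\ln a}$ and $\ln a\ge1-1/a$. Substituting into (3) gives $T\le1+N\sqrt{2a(a-1)/L}$. By Theorem 3,

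$$s^\star=\Theta\big(1+N\sqrt{(a-1)/L}\big).$$

Thus, once $|\mathcal S|$ exceeds an absolute constant, the necessary and sufficient number of rounds has order $1+(a-1)(N/|\mathcal S|)^2$. Since $\gamma_\perp=\cos(\pi/N)$, inequality (6) forces $L=\Omega(N^2)$ for every budget.

This improvement requires sensors that can observe the unstable mode from many places. The bound (8) holds for arbitrary $C_i$. If only a bounded number of agents can observe $q$, it gives $L=\Omega((a-1)N^2)$ even when every agent is secure. For fixed $a$ and such local sensing, the quadratic growth in (6) cannot be avoided.

### B. Lattices

Consider the $d$-dimensional torus of even side $\ell\ge4$, so that $N=\ell^d$ and $1/(4d)\le\omega\le1/(2d)$. The eigenvalues of $W$ are $1-4\omega\sum_{i=1}^d\sin^2(\pi j_i/\ell)$. Gaussian estimates around $j=0$ and $j=(\ell/2,\dots,\ell/2)$ give the standard bound $\operatorname{tr}W^t=\Theta(1+Nt^{-d/2})$ for even $t\ge2$, with constants depending only on $d$. Equation (3) and Corollary 1 then give

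$$s^\star=\begin{cases}\Theta\Big(1+\dfrac{N(a-1)}{L}\ln\dfrac a{a-1}\Big),&d=2,\\[3mm] \Theta\Big(1+\dfrac{N(a-1)}{L^{d/2}}\Big),&d\ge3.\end{cases}$$

For $d=2$, Parts 1 and 2 of Theorem 2 both miss the logarithmic factor, which Part 3 captures.

### C. Expanders

Consider the nonbipartite Ramanujan Cayley graphs of [16], which have fixed degree $\Delta$ and growing girth, and set $\gamma=2\sqrt{\Delta-1}/\Delta$. Their nontrivial adjacency eigenvalues lie in $[-\Delta\gamma,\Delta\gamma]$. Their empirical spectral distributions converge to a density that is positive inside this interval [17]. Hence $\gamma_\perp\to\gamma$. For each $\gamma'\in(0,\gamma)$, there is $c'>0$ such that, for large $N$,

$$c'N(\gamma')^L\le\operatorname{tr}P\le1+N\gamma_\perp^L.$$

Fix $a$, and let $|\mathcal S|\ge2c_0a^2$ and $N/|\mathcal S|\to\infty$. By Part 2 of Theorem 2 and by Theorem 3, the least even number of rounds is

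$$L^\star=(1+o(1))\frac{\ln(N/|\mathcal S|)}{\ln(1/\gamma)}.$$

In contrast, (6) and (7) require $L\ge(2-o(1))L^\star$. The scaling $C_i=\sqrt{N/|\mathcal S|}\,I_n$ satisfies (2) with $(2+o(1))L^\star$ rounds. The requirement of [1] can therefore be improved by exactly a factor of two asymptotically.

**Remark 2.** On expanders, it matters that the gains are constant. Suppose that $a^2\gamma_\perp^L<1$, and let one agent apply the gain $NI_n$ once every $\tau$ samples. Over one period, $Q$ is replaced by $Q^\tau$. Split $Q^\tau(I-N\mathbf e_1\mathbf e_1^\top)Q^\tau$ along $\mathbf 1$ and its orthogonal complement. The consensus block is zero, and the norm is at most $\sqrt N\gamma_\perp^{L\tau/2}+N\gamma_\perp^{L\tau}$. This is below $a^{-\tau}$ for large $\tau$, so the periodic estimator is stable.

## VI. Conclusion and Future Work

This paper related the security budget of the estimator in [1] to its number of averaging rounds. Under the assumptions of Corollary 1, the least number of secure agents is $T$ up to an absolute constant, and spectral sparsification attains this order. The lower bounds concern this averaging architecture and exponentially unstable plants. They do not cover the architectures of [7] and [8], or marginally stable vehicle models such as the one simulated in [1].

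Open problems include a sharp law for odd $L$ with indefinite weights, lower bounds for general nonsymmetric plants and gains, and unequal protection costs.

## Appendix A: Proof of Theorem 1

Write $W^L\otimes I_n=\bar Q\Sigma\bar Q$, where $\Sigma$ is a symmetric orthogonal matrix that commutes with $\bar Q$. Let $\zeta(k)$ be $\bar Q$ times the bracket in (1), so that $E(k)=\bar Q\Sigma\zeta(k)$. Since $\bar Q$ fixes $\mathbf 1\otimes w$, for $k\ge2$ we have

$$\zeta(k)=\bar Q(I-H)\bar A\bar Q\,\Sigma\zeta(k-1)-\bar Q(I-H)\bar Q\,(\mathbf 1\otimes w(k-1))+\bar QGv(k).$$

Put $\tilde C=\operatorname{blkdiag}(C_i)$ and $R=\operatorname{blkdiag}(R_i)$, with $R_i=0$ for normal agents. Then $G=\tilde C^\top R$ and $\|\bar Q\tilde C^\top R^{1/2}\|^2=\|\bar QH\bar Q\|\le1+\varrho$. Therefore

$$\|\zeta(k)\|\le\eta\|\zeta(k-1)\|+\varrho\sqrt N\delta_w+\sqrt{1+\varrho}\,\|R^{1/2}v(k)\|.$$

The average error is at most $\|E(k)\|/\sqrt N\le\|\zeta(k)\|/\sqrt N$. This proves stability and the error bound. If $A=aI$ and $L$ is even, then $M$ has the nonzero spectrum of the symmetric matrix $a\bar Q(I-H)\bar Q$, so $\rho(M)=\eta=a\varrho$.

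Finally, take the gains and $\omega$ of [1]. Split $\bar Q(I-H)\bar A\bar Q$ along the consensus subspace and its orthogonal complement. On these subspaces, $\bar Q$ is the identity and has norm $\gamma_\perp^{L/2}$, respectively. The norms of the four blocks are bounded by the entries of

$$Z=\begin{bmatrix}\|F\|&\gamma_\perp^{L/2}\theta_0\|A\|\\ \gamma_\perp^{L/2}\theta_0\|A\|&\gamma_\perp^L\theta_0\|A\|\end{bmatrix}.$$

Thus $\eta\le\|Z\|$, which is the largest eigenvalue of this nonnegative symmetric matrix. Condition (2) says exactly that $I-Z\succ0$. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal I=\{i:\kappa_i\ne0\}$. By Lemma 1, inequality (4) holds.

*Part 1.* Suppose that more than $s$ eigenvalues satisfy $\mu_j\ge1/a$. The span of their eigenvectors contains a unit vector $f$ with $(Qf)_i=0$ for all $i\in\mathcal I$. Then $f^\top Q(I-K)Qf=f^\top Pf\ge1/a$, which contradicts (4). In particular, $s\ge1$.

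*Part 2.* The symmetric matrix $X=QKQ$ has rank at most $s$, and (4) gives $X\preceq(1+1/a)I$. Hence

$$\sum_i\kappa_iP_{ii}=\operatorname{tr}X\le(1+1/a)s.$$

Testing (4) on $\mathbf 1$ gives $\sum_i\kappa_i>(1-1/a)N$. Under either hypothesis, $\sum_i\kappa_iP_{ii}\ge(\min_iP_{ii})\sum_i\kappa_i$. Since $P_{ii}\ge1/N>0$, the claim follows.

*Part 3.* We construct a test vector that has small energy and is nearly invisible to the secure agents.

Let $V=W^{L/2}$. This matrix is symmetric and stochastic, and $V^2=P$. It differs from $Q$ by a commuting symmetric orthogonal factor. Hence (4) gives

$$\|P-X\|<1/a,\qquad\text{where now } X=VKV\succeq0.\tag{9}$$

Define

$$\Gamma=P(aI-P)^{-1}=\sum_{t\ge1}a^{-t}P^t.$$

By walk-regularity, $P$ and $\Gamma$ have constant diagonals, which we denote by $p$ and $g$. We have $T=(a-1)Ng$ and $g\ge p/a$. The matrix $\Gamma$ is entrywise nonnegative and positive semidefinite, so all its entries lie in $[0,g]$. Since $V$ is stochastic, the vectors

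$$\varphi_i=V\Gamma\mathbf e_i/g,\qquad i\in\mathcal I,$$

have entries in $[0,1]$. The identity $(aI-P)\Gamma=P$ gives

$$(V\varphi_i)_i=\frac{(P\Gamma)_{ii}}g=a-\frac pg\ge1-\frac pg,\tag{10}$$

$$\varphi_i^\top(aI-P)\varphi_i=\frac{(P^2\Gamma)_{ii}}{g^2}\le\frac1g.\tag{11}$$

Let $h=\max_{i\in\mathcal I}\varphi_i$, taken entrywise, and let $f=\mathbf 1-h$.

We first bound the effect of the gains on $f$. For $i\in\mathcal I$, we have $0\le f\le\mathbf 1-\varphi_i$ entrywise, so (10) gives $0\le(Vf)_i\le p/g$. Because all gains are nonnegative, (9) gives

$$\kappa_ip=\kappa_i\|V\mathbf e_i\|^2\le\|X\|\le1+1/a.$$

Using $p\le ag$, we obtain

$$f^\top Xf=\sum_{i\in\mathcal I}\kappa_i(Vf)_i^2\le s\Big(1+\frac1a\Big)\frac p{g^2}\le\frac{(a+1)s}g.\tag{12}$$

We next bound the energy

$$\mathcal D(y)=y^\top(I-P)y=\frac12\sum_{j,l}P_{jl}(y_j-y_l)^2.$$

For all $j$ and $l$, we have $(h_j-h_l)^2\le\sum_{i\in\mathcal I}((\varphi_i)_j-(\varphi_i)_l)^2$ and $h_j^2\le\sum_{i\in\mathcal I}(\varphi_i)_j^2$. Together with (11), this yields

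$$\mathcal D(h)+(a-1)\|h\|^2\le\sum_{i\in\mathcal I}\varphi_i^\top(aI-P)\varphi_i\le\frac sg.\tag{13}$$

Finally, (9) gives $f^\top(P-X)f\le\|f\|^2/a$. Since $\mathcal D(f)=\mathcal D(h)$, this reads

$$(a-1)\|f\|^2\le a\mathcal D(h)+af^\top Xf.$$

Combining it with $N=\|f+h\|^2\le2\|f\|^2+2\|h\|^2$, (12), and (13), we get

$$\frac{(a-1)N}2\le a\big[\mathcal D(h)+(a-1)\|h\|^2\big]+af^\top Xf\le\frac{a(a+2)s}g.$$

As $T=(a-1)Ng$, the claim follows. ∎

## Appendix C: Proof of Proposition 1

Let $z^*A=\lambda z^*$ with $\|z\|=1$ and $|\lambda|=a$, and set $\chi(k)=(I_N\otimes z^*)E(k)$. Whatever the secure agents add, the vector $\chi(t)-\lambda^tW^{Lt}\chi(0)$ lies in the complex span of

$$\{W^{Lj}\mathbf e_i:\ i\in\mathcal S,\ 1\le j\le t\}.$$

This set has fewer than $m$ vectors. Hence some real unit vector $f$ in the span of the eigenvectors with $a\mu_j\ge\theta$ is orthogonal to all of them.

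Choose a real unit vector $\xi$ with $|z^*\xi|\ge1/\sqrt2$, by normalizing the larger of the real and imaginary parts of $z$. For $E(0)=(W^{Lt}f/\|W^{Lt}f\|)\otimes\xi$, we obtain

$$\|E(t)\|\ge|f^\top\chi(t)|=a^t\|W^{Lt}f\|\,|z^*\xi|\ge\theta^t/\sqrt2.\qquad∎$$

## Appendix D: Proof of Theorem 3

The vectors in Algorithm 1 satisfy

$$\sum_ib_ib_i^\top=(a-1)P(aI-P)^{-1}.$$

This matrix has norm one and trace $T\ge1$. Lemma 2 therefore gives $|\mathcal S|\le4c(a+1)^2T\le c_0a^2T$. Multiplying its error bound on both sides by $(aI-P)^{1/2}$ gives

$$\pm(a-1)\big(Q\operatorname{diag}(t_i)Q-P\big)\preceq\frac{aI-P}{2(a+1)}.$$

With $K=(1-a^{-2})\operatorname{diag}(t_i)$, this becomes

$$\pm\big(QKQ-(1-a^{-2})P\big)\preceq\frac{aI-P}{2a^2}.$$

Since $0\preceq P\preceq I$, it follows that

$$-\frac1{2a}I\preceq\frac{3P-aI}{2a^2}\preceq Q(I-K)Q\preceq\frac{aI+P}{2a^2}\preceq\frac{a+1}{2a^2}I.$$

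Thus $\varrho\le(a+1)/(2a^2)$.

Now $M=W^L(I-K)\otimes A$. The matrix $W^L(I-K)$ has the nonzero spectrum of an orthogonal matrix times $Q(I-K)Q$. Hence $\rho(M)\le a\varrho\le(a+1)/(2a)<1$ whenever $\rho(A)\le a$.

If $\|A\|\le a$, then $1-\eta\ge(a-1)/(2a)$. Testing $Q(I-K)Q$ on $\mathbf 1$ gives $\frac1N\sum_i\kappa_i\le1+\varrho\le2$. The error bound now follows from Theorem 1 with $R_i=\kappa_iI_n$. ∎
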